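# Exact Most Influential Sets from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A *most influential set* (MIS) consists of the $k$ observations whose deletion moves an estimate the most. Konrad and Kuschnig (2026) show that, for linear-fractional deletion effects, repeated top-$k$ selection finds such a set within $M+1$ updates, where $M$ counts the attainable effects. This note proves their theorem from a single inequality, which compares the selected set with one fixed optimal set. The proof needs no value function, root characterization, convergence theorem or case distinction. A separate argument bounds the number of updates by $2n+k+3$ for regression data with $n$ observations. An example shows that neither $M+1$ nor the linear order in $n$ can be improved.

## 1. Introduction

Most influential sets measure how far an estimate can be moved by deleting a fixed number of observations. For a residualized least-squares slope, the movement is a ratio of two sums. Konrad and Kuschnig (2026), henceforth KK, maximize this ratio with the iteration of Isbell and Marlow (1956) and Dinkelbach (1967). Their main result, Theorem 1, states that the iteration stops at a global optimum from every seed, and bounds the number of updates.

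The optimization problem has an earlier history as the problem of dropping $k$ grades from a weighted average (Eppstein and Hirschberg, 1997; Kane and Kane, 2006). The iteration is usually analyzed as a search for the root of an auxiliary function. Within that theory, Schaible (1976) obtained a one-step error estimate and used it to determine the rate of convergence.

This note starts from that estimate instead of arriving at it. The estimate follows directly from the definition of top-$k$ selection, and it implies both termination and optimality. The theory that normally precedes it can therefore be dropped.

### 1.1 Contributions

- **Proof.** KK's theorem follows from one inequality and a count, for arbitrary real inputs, seeds and tie-breaking.
- **Complexity.** On regression inputs, the unmodified algorithm makes at most $2n+k+3$ updates, although $M$ can be as large as $\binom nk$.
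- **Sharpness.** An explicit family requires $M+1=n+1$ updates.

### 1.2 Outline

Section 2 states the problem and reviews earlier proofs. Section 3 gives the algorithm and the complete proof of KK's theorem. Section 4 presents the example, Section 5 discusses scope, and Section 6 concludes. The Appendix proves the linear bound and plays no part in the main proof.

## 2. Linear-fractional Setting

### 2.1 Influence and Most Influential Sets

Fix $1\le k<n$ and real numbers $w_1,\dots,w_n$, $c_1,\dots,c_n$ and $T$. Call $S\subset\{1,\dots,n\}$ *feasible* if $|S|=k$, and put

$$
W(S)=\sum_{i\in S}w_i,\qquad G(S)=T-\sum_{i\in S}c_i .
$$

**Assumption 1 (Positive denominator).** Every feasible $S$ has $G(S)>0$.

**Definition (Most Influential Set).** The *influence* of a feasible set is $R(S)=W(S)/G(S)$. Let $\mathcal R_k$ be the set of values of $R$, with $M=|\mathcal R_k|$ and $\eta^\star=\max\mathcal R_k$. A feasible set is *most influential* if its influence is $\eta^\star$.

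*Regression inputs* come from residualized data $(\tilde x_i,\tilde y_i)$ with slope $\hat\beta=\sum_i\tilde x_i\tilde y_i/\sum_i\tilde x_i^2$, by taking

$$
w_i=\tilde x_i(\tilde y_i-\hat\beta\tilde x_i),\qquad c_i=\tilde x_i^2,\qquad T=\sum_i c_i .
$$

These $w_i$ sum to zero, so $\sum_{i\notin S}\tilde x_i\tilde y_i=\hat\beta\,G(S)-W(S)$. Deleting $S$ therefore lowers the slope by exactly $R(S)$.

### 2.2 Existing Approaches

Finite exactness has been argued in three ways.

- *Root finding.* KK introduce $H(\eta)=\max_S\{W(S)-\eta G(S)\}$ and determine its sign. They then treat iterates below, above and at $\eta^\star$ separately. Their full proof has three lemmas and cites Dinkelbach's analysis for monotonicity and optimality.
- *Convergence first.* Sun and Schwarzkopf (2026, Corollary A.2) use a general theorem that the iterates converge to $\eta^\star$, and then specialize it to a finite feasible class.
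- *Improve or certify.* The shortest argument I know is folklore. It compares the new set with its predecessor to obtain monotonicity. At the last step it makes a second comparison, with all feasible sets, to obtain optimality.

The proof below makes one comparison, against the same set at every step.

## 3. Method

### 3.1 Algorithm

Define the scores $s_i(\eta)=w_i+\eta c_i$.

> **Algorithm 1 (KK, in exact arithmetic).** Take any $\eta_0\in\mathbb R$ and $S_0=\varnothing$. For $t=0,1,2,\dots$:
>
> 1. Let $S_{t+1}$ consist of $k$ indices with the largest scores $s_i(\eta_t)$, breaking ties arbitrarily.
> 2. Update $\eta_{t+1}=R(S_{t+1})$.
> 3. If $S_{t+1}=S_t$ or $\eta_{t+1}=\eta_t$, return $S_{t+1}$ and $\eta_{t+1}$.

A repeated set has a repeated ratio, so the algorithm stops exactly when $\eta_{t+1}=\eta_t$. This is the zero-residual rule under which KK prove their theorem. Section 5.1 covers its numerical version, $|\eta_{t+1}-\eta_t|<\tau$.

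### 3.2 Optimization Exactness

**Theorem 1 (Finite Exact MIS Selection; KK).** *Under Assumption 1 and for every $\eta_0\in\mathbb R$, Algorithm 1 stops after at most $M+1$ updates and returns a most influential set.*

*Proof.* Fix a most influential set $S^\star$. For feasible $S$,

$$
G(S)\,\bigl(R(S)-\eta_t\bigr)=\sum_{i\in S}s_i(\eta_t)-\eta_tT .
$$

The score sum of $S_{t+1}$ is at least that of $S^\star$, so

$$
\boxed{\,G(S_{t+1})\,(\eta_{t+1}-\eta_t)\;\ge\;G(S^\star)\,(\eta^\star-\eta_t).\,}\tag{1}
$$

For $t\ge1$ we have $\eta_t\in\mathcal R_k$, so the right side is nonnegative and $\eta_1\le\eta_2\le\cdots$. With only $M$ values available, two consecutive terms agree by update $M+1$, and the algorithm stops. When it stops, the left side is zero, so $\eta^\star\le\eta_t=R(S_{t+1})$. $\qquad\blacksquare$

**Remark 3.1 (Counting updates).** KK's appendix adds that $M$ updates suffice when $\eta_0\le\eta^\star$. This depends on whether one counts the last update, which leaves $\eta$ unchanged.

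- If it is not counted, Theorem 1 gives the bound $M$ for every seed.
- If it is counted, the bound $M$ holds for $\min\mathcal R_k\le\eta_0\le\eta^\star$. Indeed, (1) gives $\eta_1\ge\eta_0$, so either the first update stops the run or only $M-1$ values remain available. For smaller seeds the bound $M$ can fail, as Section 4 shows.

### 3.3 Computational Complexity

The count in Theorem 1 can be exponential in $n$. The structure of top-$k$ selection gives a second bound that does not involve $M$.

**Theorem 2 (Linearly Many Updates).** *Suppose Assumption 1 holds, all $c_i\ge0$, and $T=\sum_ic_i$. Then Algorithm 1 stops after at most $2n+k+3$ updates from every seed.*

The proof is in Appendix A1. For general linear-fractional problems in $n$ binary variables, Wang et al. (2006) bound the number of updates by $\mathcal O(n^2\log n)$, improving on Radzik (1998). Dadush et al. (2020) obtain $\mathcal O(n\log n)$ for an accelerated iteration. I am not aware of an earlier linear bound for the unmodified top-$k$ iteration.

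## 4. A Worst-case Example

**Example (Every Value Is Visited).** Let $n\ge2$ and $k=1$, and set

$$
c_i=i,\qquad T=\frac{n(n+1)}2,\qquad w_i=-(T-i)\,T^{-i},\qquad \eta_0=-1 .
$$

Then $R(\{i\})=-T^{-i}$, so $M=n$ and $\eta_0<\eta^\star$. Suppose $\eta_t=-T^{-t}$ with $0\le t<n$. The algorithm selects the index $j$ that maximizes

$$
T^t\,G(\{j\})\bigl(R(\{j\})-\eta_t\bigr)=(T-j)(1-T^{t-j}).
$$

This quantity is at most $0$ for $j\le t$. It exceeds $T-t-2\ge0$ for $j=t+1$, and it is below $T-t-2$ for $j>t+1$. Hence $S_{t+1}=\{t+1\}$. The run visits all $n$ values and stops at update $n+1=M+1$.

The same run occurs on regression inputs. Adding $a(T-c_i)$ to each $w_i$ and $a$ to the seed shifts every ratio by $a$ and preserves every selection. Choose $a$ so that the new $w_i$ sum to zero, and take $\tilde x_i=\sqrt{c_i}$ and $\tilde y_i=w_i/\tilde x_i$.

Together with Theorem 2, this shows that the worst-case number of updates, over all $k$ and all regression inputs of size $n$, is $\Theta(n)$.

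## 5. Discussion

### 5.1 Practical Use

An implementation tests $|\eta_{t+1}-\eta_t|<\tau$ for some $\tau>0$. This can only shorten the run, so both update bounds remain valid. If $\tau$ is at most the least distance between distinct points of $\mathcal R_k\cup\{\eta_0\}$, the test agrees with the exact one and Theorem 1 applies unchanged.

Exactness needs some restriction on $\tau$. With $\tau=1$, the example above returns the least influential singleton. For every $\tau$, however, rearranging (1) at the stopping step bounds the loss:

$$
\eta^\star-\eta_{t+1}\le\Bigl(\frac{G(S_{t+1})}{G(S^\star)}-1\Bigr)(\eta_{t+1}-\eta_t)\le\Bigl(\frac{\max_SG(S)}{\min_SG(S)}-1\Bigr)\tau .
$$

### 5.2 Limitations

Inequality (1) is not new. Written as

$$
\eta^\star-\eta_{t+1}\le\Bigl(1-\frac{G(S^\star)}{G(S_{t+1})}\Bigr)(\eta^\star-\eta_t),
$$

it is the estimate behind Schaible's (1976) superlinear convergence theorem. The simplification lies in deriving it first and using it as the whole proof. Compared with the first two approaches in Section 2.2, this removes the auxiliary function and the results about it. Compared with the folklore argument, which is already short, the saving is modest: one comparison replaces two.

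Theorem 2 concerns this particular iteration and gives $\mathcal O(n^2)$ arithmetic operations with linear-time selection. For positive $c_i$, a different algorithm solves the same problem in $\mathcal O(n)$ time (Eppstein and Hirschberg, 1997). KK's second theorem, on estimated nuisance functions, does not depend on the algorithm and is not treated here.

## 6. Conclusion

Exact MIS selection rests on the fact that the selected set scores at least as much as an optimal one. One side of the resulting inequality makes the iterates monotone, and the other makes the final set optimal.

## Impact Statement

This note analyzes an existing diagnostic and makes its guarantee easier to verify. It introduces no new capability.

## References

Dadush, D., Koh, Z. K., Natura, B., and Végh, L. A. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.

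Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

Eppstein, D. and Hirschberg, D. S. Choosing subsets with maximum weighted average. *Journal of Algorithms*, 24:177–193, 1997.

Isbell, J. R. and Marlow, W. H. Attrition games. *Naval Research Logistics Quarterly*, 3:71–94, 1956.

Kane, D. M. and Kane, J. M. Dropping lowest grades. *Mathematics Magazine*, 79:181–189, 2006.

Konrad, L. D. and Kuschnig, N. Finding most influential sets. arXiv:2606.05919, 2026.

Radzik, T. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

Schaible, S. Fractional programming. II, On Dinkelbach's algorithm. *Management Science*, 22:868–873, 1976.

Sun, T. and Schwarzkopf, N. A simulation-optimization approach for fractional, profitability-oriented inventory control under service-level type constraints. arXiv:2604.10012, 2026.

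Tardos, É. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5:247–255, 1985.

Wang, Q., Yang, X., and Zhang, J. A class of inverse dominant problems under weighted $l_\infty$ norm and an improved complexity bound for Radzik's algorithm. *Journal of Global Optimization*, 34:551–567, 2006.

## A1. Proof of Theorem 2

Step 1 is a standard inequality of Radzik (1998). Step 2 is a nonnegative variant of a lemma on subset sums that Radzik credits to Goemans. Steps 3 and 4 use the idea of variable fixing (Tardos, 1985; Dadush et al., 2020). All four steps are proved here.

### Problem Formulation

Let the run have $N$ updates, where we may assume $N\ge4$. By the proof of Theorem 1, $\eta_1<\dots<\eta_{N-1}=\eta_N$. For $1\le t\le N-1$, put

$$
F_t(S)=G(S)\bigl(R(S)-\eta_t\bigr),\qquad g_t=G(S_{t+1}),\qquad h_t=F_t(S_{t+1})=g_t(\eta_{t+1}-\eta_t).
$$

Up to a constant, $F_t$ is the score sum at $\eta_t$, so $h_t=\max_SF_t(S)$. Also $F_t(S_t)=0$, and $F_t(S_u)\ge0$ for $t\le u\le N$.

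Let $I=\{2,\dots,N-2\}$, and note that $h_t>0$ for $t\in I$. It suffices to show that $|I|\le2n+k$.

### Proof

**Step 1: at each step, $g$ or $h$ halves.** For $t\in I$,

$$
h_t\ge F_t(S_{t+2})=g_{t+1}(\eta_{t+2}-\eta_t)=h_{t+1}+g_{t+1}\frac{h_t}{g_t}.
$$

Thus $h_{t+1}/h_t+g_{t+1}/g_t\le1$. Both sequences are therefore nonincreasing from $t=2$ on. At each $t\in I$ at least one of them *halves*, meaning that its next term is at most half its current one.

**Step 2: $g$ halves at most $k$ times.** Relabel so that $c_1\le\dots\le c_n$, and let $P_j=c_1+\dots+c_j$, with $P_0=0$. The smallest feasible denominator is $P_{n-k}>0$, so $c_{n-k}>0$.

For feasible $S$, let $j$ be the least index with $G(S)\le P_j$. Then $n-k\le j\le n$. Since $G(S)=\sum_{i\notin S}c_i>P_{j-1}$, some index outside $S$ is at least $j$, and so $G(S)\ge c_j$. Adding these two lower bounds gives

$$
P_j/2<G(S)\le P_j .
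$$

The index $j$ belonging to $g_t$ never increases, and it drops whenever $g$ halves. This can happen at most $k$ times.

**Step 3: unsettled indices have close scores.** For $1\le t\le N-1$, let $U_t$ contain the indices that lie in some but not all of $S_t,\dots,S_N$. These sets satisfy $U_{t+1}\subseteq U_t$.

Let $\theta$ be the $k$-th largest score at $\eta_t$. Because all feasible sets have the same size, for $t\le u\le N$ we have

$$
\sum_{i\in S_u\triangle S_{t+1}}|s_i(\eta_t)-\theta|=h_t-F_t(S_u)\le h_t .
$$

Every $i\in U_t$ appears in one of these sums. Hence

$$
|s_i(\eta_t)-s_j(\eta_t)|\le2h_t\qquad\text{for all }i,j\in U_t.\tag{A1}
$$

**Step 4: $h$ halves at most $2n$ times.** Let $L_t$ count the steps in $\{t,\dots,N-2\}$ at which $h$ halves. We show that $L_t\le2|U_t|$ for $2\le t\le N-1$ by downward induction, starting from $L_{N-1}=0$.

Fix $t\in I$. Pair the $r$ leaving indices in $S_t\setminus S_{t+1}$ with the $r$ entering indices in $S_{t+1}\setminus S_t$. All of them lie in $U_t$. For pair $a$, let $d_a(\eta)$ be the entering score minus the leaving score.

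The choices of $S_t$ and $S_{t+1}$ give $d_a(\eta_{t-1})\le0\le d_a(\eta_t)$. Since $d_a$ is affine and $\eta_{t-1}<\eta_t$, it is nondecreasing. Moreover,

$$
\sum_{a=1}^r d_a(\eta_t)=F_t(S_{t+1})-F_t(S_t)=h_t>0 .
$$

Order the pairs so that $d_1(\eta_t)\ge\dots\ge d_r(\eta_t)$. Because $\sum_{a\le r}2^{-a}<1$, some $\ell\in\{1,\dots,r\}$ satisfies $d_\ell(\eta_t)>2^{-\ell}h_t$.

If $L_t\le\ell$, the claim holds because $\ell\le|U_t|$. Otherwise choose $u$ with $t<u\le N-1$ and $L_u=L_t-\ell-1$. Then $h_u\le2^{-\ell-1}h_t$, so every $a\le\ell$ satisfies

$$
d_a(\eta_u)\ge d_a(\eta_t)>2^{-\ell}h_t\ge2h_u .
$$

By (A1) at step $u$, each of these $\ell$ disjoint pairs has a member outside $U_u$. Thus $|U_u|\le|U_t|-\ell$, and the induction hypothesis gives

$$
L_t=\ell+1+L_u\le\ell+1+2(|U_t|-\ell)\le2|U_t| .
$$

In particular, $L_2\le2n$.

Steps 1, 2 and 4 together give $N-3=|I|\le k+2n$. $\qquad\blacksquare$
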